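# THE EXPONENT 3/2 FOR APPROXIMATING TETRAHEDRAL PARTITIONS BY BINARY SPACE PARTITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary space partitions (BSPs) serve as a tractable substitute for free simplicial partitions in piecewise polynomial approximation. We determine the cost of this substitution in three dimensions. Every partition of the cube into $n$ tetrahedra, not necessarily face-to-face, is refined outside a set of volume $\delta$ by a volume-balanced BSP with $O(n^{3/2}\log^C(n/\delta))$ leaves. If the vertex coordinates are rational with denominators at most $\Delta$, there is an exact BSP refinement with $O(n^{3/2}\log^C(n\Delta))$ leaves. The exponent matches a lower bound of Hershberger and Suri. Consequently, for functions in $L_q$, $q>p$, an $L_p$ rate $n^{-\alpha}$ on tetrahedral partitions gives, up to logarithms, the rate $n^{-2\alpha/3}$ on BSPs that may depend on $n$, and the factor $2/3$ is best possible. For $n$ interior-disjoint simplices in $[0,1]^d$ we obtain $O(n^{\lceil d/2\rceil}(n/\delta)^\varepsilon)$ leaves, again outside volume $\delta$. This exponent is sharp for $d=3,4$.

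**Key words.** binary space partitions, geometric wavelets, convex subdivisions, piecewise polynomial approximation, nonlinear approximation

**AMS subject classifications.** 41A15, 41A25, 41A63, 52C22, 68U05

## 1. Introduction.

A binary space partition (BSP) of $I:=[0,1]^d$ is obtained by cutting $I$ with a hyperplane, cutting each part with a hyperplane of its own, and so on. The parts are the nodes of a binary tree. Radha, Vetterli, and Leonardi [11] used such trees to code images, and Dekel and Leviatan [5] developed an approximation theory for them. The trees of [5] belong to the class $\mathrm{BSP}(\rho)$, $3/4<\rho<1$, in which a child has at most $\rho$ times the volume of its parent. The approximants, among them the sums of *geometric wavelets*, have the form

$$\sum_{j=1}^N \mathbf 1_{\Omega_j}Q_j, \tag{1.1}$$

where the $\Omega_j$ are nodes of one tree and the $Q_j$ are polynomials of degree less than $r$.

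The method is meant to stand in for approximation on arbitrary partitions into simplices, which is much harder to handle (see [5, section 3] and [6, section 6.5]). One would therefore like to know how many leaves a BSP needs in order to imitate a partition into $n$ simplices.

In the plane $O(n\log n)$ leaves suffice [10]. As is pointed out in [5], the situation deteriorates in higher dimensions. For disjoint objects in $\mathbb R^d$, $d\ge3$, Paterson and Yao [10] proved the upper bound $O(n^{d-1})$, and for $d=3$ a quadratic lower bound. However, their example leaves empty space between the objects, and so it does not settle the question for partitions. Hershberger and Suri [8] asked for the answer in the case of convex subdivisions of $\mathbb R^3$, and they proved the lower bound $\Omega(n^{3/2})$. For subdivisions into axis-parallel boxes, with axis-parallel cuts, the answer is $\Theta(n^{4/3})$ [9]. For general tetrahedra we know of no published upper bound with exponent below $2$.

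We show that $3/2$ is the correct exponent, up to powers of the logarithm of the precision. Any partition of $[0,1]^3$ into $n$ tetrahedra is refined, outside a set of volume $\delta$, by a tree satisfying the volume condition of [5] and having at most

$$Cn^{3/2}\log^C(n/\delta) \tag{1.2}$$

leaves. No assumption is made on the shapes or sizes of the tetrahedra. If the coordinates are rational with $n^{o(1)}$ bits, we also obtain an exact refinement, without the volume condition, with $n^{3/2+o(1)}$ leaves. The exact problem for unrestricted real coordinates is not settled here.

For $n$ interior-disjoint simplices in $[0,1]^d$, which need not fill the cube, the corresponding bound is

$$C_\varepsilon\, n^{\lceil d/2\rceil}(n/\delta)^\varepsilon . \tag{1.3}$$

There is an exact version when the distances between the simplices are at least $n^{-C}$. In these settings the exponent $d-1$ is improved for every $d\ge4$.

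It follows that, for functions in $L_q$ with $q>p$, BSPs retain in the worst case exactly two thirds of the $L_p$ approximation order of tetrahedral partitions. In four dimensions they retain exactly one half of the order of disjoint simplices. Here the tree may depend on the number of terms. We make no claim about a single tree serving all $N$, or about the greedy algorithm of [11].

The main new ingredient in (1.2) is a rigidity theorem. If convex polytopes tile a large ball and have no vertices in it, then the long thin cells passing near its center are all nearly parallel to one plane. The plan of first removing the vertices and then exploiting their absence comes from the work on boxes [8, 9]. For general cells there is a new difficulty: $\mathbb R^3$ can be fibered by pairwise skew lines whose directions are far from coplanar, and one must show that polytopes cannot imitate such a fibration. We also use the free cuts and random orderings of [10], random sampling [4, 7], and randomly placed cuts in the spirit of [1].

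Section 2 describes the random cut algorithm and uses it to prove (1.3). Section 3 contains the rigidity theorem and the proof of (1.2). In section 4 we derive the approximation rates, prove that they are sharp, and discuss what remains open.

## 2. Balanced BSP partitions and the random cut algorithm.

Throughout, $d\ge2$, $n\ge2$, $0<\delta<1/2$, and $\Delta\ge2$. The constants $C,c>0$ depend only on $d$ unless stated otherwise. We write $|X|$ for volume and $B_R$ for the closed ball of radius $R$ about the origin. Simplices are full-dimensional.

A BSP is *balanced* if each child has at most $3/4$ of the volume of its parent. It *resolves* a family of simplices *up to* $\delta$ if, apart from leaves of total volume at most $\delta$, each leaf is contained in one of the simplices or has interior disjoint from all of them.

**THEOREM 2.1.** *Let $n$ simplices in $I$ have disjoint interiors, and let $\varepsilon>0$.*

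(a) *They are resolved up to $\delta$ by a balanced BSP with at most $C(d,\varepsilon)n^{\lceil d/2\rceil}(n/\delta)^\varepsilon$ leaves.*

(b) *If their mutual distances are at least $1/\Delta$, then there is a balanced BSP with at most $C(d,\varepsilon)n^{\lceil d/2\rceil}(n\Delta)^\varepsilon$ leaves, each meeting at most one simplex.*

The proof requires four lemmas, which are also used in section 3. For an affine function $\ell$, a bounded set $X$, and a convex body $\Omega$, put

$$\operatorname{osc}_X\ell:=\sup_X\ell-\inf_X\ell,\qquad \Omega^K:=\Omega+K(\Omega-\Omega).$$

Then $\ell$ has a zero in $\Omega^K$ if and only if $\min_\Omega|\ell|\le K\operatorname{osc}_\Omega\ell$. We call $\Omega$ *normalized* if $B_1\subset\Omega\subset B_d$. By John's theorem this can be arranged by an affine map, and then $\Omega^K\supset B_{2K}$. (See [12] for the standard facts on convex bodies that we use.)

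Comparing $\Omega$ with the two cones over one of its sections, we see that a nonconstant $\ell$ has density at most $d/\operatorname{osc}_\Omega\ell$ under the uniform distribution on $\Omega$. Hence

$$\operatorname{osc}_{\Omega'}\ell\ \ge\ \frac{|\Omega'|}{d|\Omega|}\operatorname{osc}_\Omega\ell,\qquad \Omega'\subset\Omega, \tag{2.1}$$

and the lower and upper quartiles of $\ell$ are at least $\operatorname{osc}_\Omega\ell/(2d)$ apart.

Fix an integer $h\ge2$. A *random cut of $\Omega$ in the direction $\ell$* is the cut along $\{\ell=s\}$, where $s$ is drawn uniformly from $h$ equally spaced values running from the lower to the upper quartile. Such a cut is balanced.

**LEMMA 2.2.** *Let a tree of depth at most $h$ be grown by random cuts, each direction being chosen before the level of the cut is drawn. Suppose that a set $X$ satisfies*

$$\operatorname{osc}_{X\cap\Omega}\ell\le\frac{\operatorname{osc}_\Omega\ell}{2dh} \tag{2.2}$$

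*whenever a node $\Omega$ that meets $X$ is cut in the direction $\ell$. Then in expectation $X$ meets at most $3$ leaves and at most $3(h+1)$ nodes.*

*Proof.* By (2.2), at most one of the $h$ levels makes $X$ meet both children. So each generation of cuts multiplies the expected number of current cells meeting $X$ by at most $1+1/h$, and $(1+1/h)^h<3$. ∎

**LEMMA 2.3.** *Let $\Omega_0$ be a convex body, $K\ge1$, and $\theta:=4^{-h}/(20d^2h)$. Let $\ell_1,\dots,\ell_m$ be affine, with $\operatorname{osc}_{\Omega_0}\ell_i=1$. Assume that $|\ell_i-\ell_i'|\le\theta$ on $\Omega_0$, where the $\ell_i'$ are affine and their gradients span at most $k$ dimensions.*

*Grow a tree from $\Omega_0$ as follows: if a node $\Omega$ has depth less than $h$ and some $\ell_i$ has a zero in $\Omega^K$, cut $\Omega$ at random in the first such direction. Then the expected number of leaves is at most $C(mK^2h^2)^k$, and the expected number of nodes meeting a given line is at most $CmK^2h^3$.*

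*Proof.* Discard those $\ell_i$ that have no zero in $\Omega_0^K$. For the others, $|\ell_i'|\le K+2$ on $\Omega_0$. Put $\zeta:=1/(4dh(K+1))$, and divide $\Omega_0$ by the hyperplanes

$$\ell_i'=\pm\theta(1+\zeta)^j,\qquad j\ge0 .$$

At most $CmK^2h^2$ of them meet $\Omega_0$. Thus there are at most $C(mK^2h^2)^k$ closed cells, and the part of any line in $\Omega_0$ is covered by $CmK^2h^2$ of them.

Let a cell $X$ meet a node $\Omega$ that is cut in the direction $\ell_i$, and put $w:=\operatorname{osc}_\Omega\ell_i$. Then $|\ell_i|\le(K+1)w$ on $\Omega$, and $w\ge20dh\theta$ by (2.1). Therefore

$$\operatorname{osc}_X\ell_i\le 2\theta+\max\{2\theta,\ \zeta\min_X|\ell_i'|\}\le5\theta+\zeta(K+1)w\le\frac{w}{2dh}.$$

Now apply Lemma 2.2 to each cell. ∎

We shall combine Lemma 2.3 with the net theorem [4, 7]: for $t\ge2$, any finite family of hyperplanes has a subfamily of at most $Ct\log t$ members, called a *$1/t$-net*, such that a simplex missed by the net meets at most the fraction $1/t$ of the family. Note also, by normalizing $\Omega$, that

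$$\Omega^1\subset T\subset\Omega^{2d^2}\quad\text{for some simplex }T. \tag{2.3}$$

**LEMMA 2.4.** *Let $0<\eta,v<1/2$. Every simplex $T\subset I$ is the union of at most $C(\eta^{-1}\log(1/(\eta v)))^{d+1}$ convex bodies, called its* pieces, *with the following property. If a piece $P$ meets a convex body $\Omega\subset I$ with $|\Omega|\ge v$, and the affine function $\ell$ does not change sign on $T$, then*

$$\operatorname{osc}_P\ell\le\eta\max_\Omega|\ell|. \tag{2.4}$$

*Proof.* Put $\gamma:=\eta v/(6d(d+1))$, and divide $T$ by the hyperplanes on which a barycentric coordinate $\lambda_i$ equals $\gamma(1+\eta/2)^j$, $j\ge0$. Let $\ell\ge0$ on $T$ and $x\in P\cap\Omega$. We have $\operatorname{osc}_P\lambda_i\le\gamma+\eta\lambda_i(x)/2$, and $\ell=\sum_i\ell(z_i)\lambda_i$, where the $z_i$ are the vertices. Hence

$$\operatorname{osc}_P\ell\le\tfrac\eta2\,\ell(x)+(d+1)\gamma\max_T\ell .$$

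By (2.1), $\max_T\ell\le\max_\Omega|\ell|+\operatorname{osc}_I\ell\le(3d/v)\max_\Omega|\ell|$. This gives (2.4). ∎

Suppose now that the simplices have disjoint interiors, and that $\Omega\subset I$ has volume at least $v$ and lies in none of them. Then for any two pieces $P,P'$ meeting $\Omega$ there is a nonconstant affine $\ell$ with

$$\operatorname{osc}_P\ell\le\eta\operatorname{osc}_\Omega\ell,\qquad \operatorname{osc}_{P'}\ell\le\eta\operatorname{osc}_\Omega\ell. \tag{2.5}$$

Indeed, if the pieces come from different simplices, take a function separating those simplices. Otherwise take a barycentric coordinate that is negative somewhere on $\Omega$. In both cases $\ell$ has a zero in $\Omega$, and (2.4) applies.

Let $a_1(P)\le\dots\le a_d(P)$ be the semiaxes of the John ellipsoid of $P$. We identify vectors with linear functionals.

**LEMMA 2.5.** *Let $\Omega$ be normalized, and let a finite family of convex bodies satisfy* (2.5) *for each pair of members. Consider subspaces $W$ such that every member $P$ has a unit vector $\xi_P$ with*

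$$\operatorname{osc}_P\xi_P\le2d\sqrt\eta,\qquad \operatorname{dist}(\xi_P,W)\le2d\sqrt\eta .$$

(a) *If $a_{k+1}(P_0)\ge\sqrt\eta$ for some member $P_0$, then there is such a $W$ of dimension $k$.*

(b) *There is always such a $W$ of dimension at most $\lceil d/2\rceil$.*

*Proof.* For (a), let $W$ be spanned by the $k$ shortest axes of $P_0$, and let $\xi_P$ be the unit gradient given by (2.5) for the pair $P,P_0$. Both oscillations are at most $2d\eta$. Since $\operatorname{osc}_{P_0}\xi_P\ge2\sqrt\eta\operatorname{dist}(\xi_P,W)$, the assertion follows.

For (b), put $k:=\lfloor d/2\rfloor$. If (a) does not apply, then $a_{k+1}(P)<\sqrt\eta$ for all $P$. Take any $W$ of dimension $d-k$. For each $P$ it contains a unit vector in the span of the $k+1$ shortest axes of $P$, and this vector serves as $\xi_P$. ∎

*Proof of Theorem* 2.1. Put $k:=\lceil d/2\rceil$ and assume that $\varepsilon<1/10$. Let $t$ be a large constant, let $h:=\lceil(k+1)\varepsilon^{-1}\log_2t\rceil$, and let $\theta$ be as in Lemma 2.3. Choose $\eta$ with $2d^2\sqrt{2\eta}\le\theta$. These parameters depend only on $d$ and $\varepsilon$.

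Given an integer $D$, form the pieces with $v:=4^{-D}$, and let $M(\Omega)$ be the number of pieces meeting $\Omega$. Then $M(I)\le C(d,\varepsilon)nD^{d+1}$. Call a node *finished* if it lies in a simplex or meets none.

To each unfinished leaf $\Omega$ of depth less than $D$ we apply the following *round*. By Lemma 2.5(b), each piece $P$ meeting $\Omega$ has an affine function $\ell_P$ that vanishes at a point of $P\cap\Omega$ and satisfies

$$\operatorname{osc}_\Omega\ell_P=1,\qquad\operatorname{osc}_P\ell_P\le\theta .$$

Moreover, these functions satisfy the hypothesis of Lemma 2.3. Apply that lemma, with $K=2d^2$, to a $1/t$-net of their zero sets. Choose an outcome with at most $\Lambda:=C(th^2\log t)^k$ leaves.

Let $\Omega'$ be one of these leaves, fewer than $h$ levels below $\Omega$. If $P$ meets $\Omega'$, then $\min_{\Omega'}|\ell_P|\le\theta\le\operatorname{osc}_{\Omega'}\ell_P$, so $\ell_P$ has a zero in $(\Omega')^1$. By (2.3) and the net property, $M(\Omega')\le M(\Omega)/t$. In particular, every round makes at least one cut.

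Give a node of depth $j$ the weight $2^{-\varepsilon j}M(\Omega)^{k+\varepsilon}$. The total weight of the leaves of a round is at most

$$\Lambda\,(t^{-k-\varepsilon}+2^{-\varepsilon h})$$

times the weight of its root, and this factor is at most $1$ for large $t$. So each generation of rounds has at most $2^{\varepsilon D}M(I)^{k+\varepsilon}$ members. There are at most $D$ generations, and the final number of leaves is at most

$$N:=\Lambda D\,2^{\varepsilon D}M(I)^{k+\varepsilon}. \tag{2.6}$$

The unfinished leaves have total volume at most $N(3/4)^D$. This is at most $\delta$ for some $D\le C\log(n/\delta)+C(d,\varepsilon)$. Renaming $\varepsilon$, we obtain (a).

For (b), call a node finished if it meets at most one simplex. In an unfinished node $\Omega$ we may always take the function in (2.5) to separate two simplices meeting $\Omega$, with unit Euclidean gradient and $\operatorname{osc}_\Omega\ell\ge1/\Delta$. Put $\beta:=\eta/(2\Delta)$. Then (2.5) holds, with $2\eta$, for the thickened pieces $P+B_\beta$, and we construct $\ell_P$ from those.

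Now every node $\Omega'$ that is cut in the direction $\ell_P$ satisfies $\operatorname{osc}_{B_\beta}\ell_P\le\theta\le\operatorname{osc}_{\Omega'}\ell_P$. Each child misses the fraction $1/(4d)$ at one end of the range of $\ell_P$ on $\Omega'$. Passing to a child therefore removes from $\Omega'+B_\beta$ a cap of relative width at least $1/(8d)$, and hence of relative volume at least $(8d)^{-d}$. Since $|\Omega'+B_\beta|\ge|B_\beta|$, the depth never exceeds $C\log(1/\beta)$. Taking $D$ just above this bound, we find that all leaves are finished, and (2.6) gives (b). ∎

We close this section by showing that balance can be imposed afterwards at little cost.

**LEMMA 2.6.** *Let a BSP of $I$ have $N$ leaves, each with at most $s$ facets. Then there is a balanced BSP with at most $CNs^d\log^C(Ns/\delta)$ leaves, in which the leaves not contained in an old leaf have total volume at most $\delta$.*

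*Proof.* Divide each old leaf barycentrically into at most $s^d$ simplices, and form their pieces with $\eta:=1/(2dh)$ and $v:=4^{-h}$. Let $\Omega$ be a new node of depth less than $h$ that lies in no old leaf. Take the deepest old node containing $\Omega$, let $\{\ell=0\}$ be its cut, and cut $\Omega$ at random in the direction $\ell$.

The function $\ell$ has a zero in $\Omega$. If the interior of a piece meets $\Omega$, then its old leaf descends from that old node, so $\ell$ does not change sign on it. By (2.4), the interiors of the pieces satisfy (2.2). Thus some outcome has at most $CNs^dh^{2d+2}$ leaves. Those of depth $h$ have volume at most $(3/4)^h$ each, and it suffices to take $h=\lceil C\log(Ns/\delta)\rceil$. ∎

## 3. Tetrahedral partitions and the rigidity of tilings without vertices.

In this section $d=3$, and a *vertex* means a vertex of one of the cells. Our main result is the following.

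**THEOREM 3.1.** *Let $I$ be the union of $n$ tetrahedra with disjoint interiors.*

(a) *They are resolved up to $\delta$ by a balanced BSP with at most $Cn^{3/2}\log^C(n/\delta)$ leaves.*

(b) *If all vertex coordinates are rational with denominators at most $\Delta$, then there is a BSP with at most $Cn^{3/2}\log^C(n\Delta)$ leaves, each contained in one tetrahedron.*

A convex polytope with $m$ vertices can be divided into $O(m)$ tetrahedra without new vertices. So the theorem also covers convex subdivisions of the cube whose cells have total complexity $n$.

The proof occupies the rest of the section. We begin with the rigidity theorem.

**THEOREM 3.2** (rigidity). *There is an absolute constant $K_0$ with the following property. Let finitely many convex polytopes with nonempty, disjoint interiors cover $B_{K_0}\subset\mathbb R^3$, and suppose that none has a vertex in $B_{K_0}$. Suppose that for each $i=1,2,3$, some cell $T_i$ contains a segment $p_i+[-K_0,K_0]e_i$ with $p_i\in B_1$. Then one of the cells contains $B_1$.*

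*Proof.* Write $K=K_0$ and $R=20$, and assume that no cell contains $B_1$. All constants below are independent of $K$. After a slight contraction toward an interior point of $T_i$, we have segments

$$L_i:=p_i+[-K/2,K/2]e_i\subset\operatorname{int}T_i,\qquad p_i\in B_2 .$$

Let $U$ be the interior of $B_K$, and let $S$ be the part of $U$ covered by boundaries of cells.

*Step* 1: *convex walls.* Near a point $p\in S$, each cell containing $p$ coincides with a half-space or a dihedral wedge, and these cones tile $\mathbb R^3$. We claim that one of the following holds.

(i) All the cones are wedges with a common edge.

(ii) There is a plane $\Pi\ni p$, each side of which is either one of the cones or a union of wedges with a common edge in $\Pi$.

Suppose that (i) fails. If no cone is a half-space, take the edge $L$ of a wedge and a point of $L$ other than $p$. The wedges with edge $L$ do not cover a neighborhood of this point, and any other cone containing it is a half-space near it. So the wedges with edge $L$ fill exactly a half-space. In either case, one side of some plane $\Pi$ has the form required in (ii).

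The remaining cones tile the other side, so their edges lie in $\Pi$. Two wedges there with different edges would overlap, since their sections by a plane parallel to $\Pi$ contain nonparallel strips. This proves the claim.

For any plane $\Pi$, let $S_\Pi$ be the part of $U$ covered by the facets lying in $\Pi$. Near each of its points, $S_\Pi$ is a union of discs and half-discs centered at that point. If two of the half-discs have different bounding lines, then (ii) holds there with the plane $\Pi$, and $S_\Pi$ contains a full disc. Thus $S_\Pi$ is locally convex. By Tietze's theorem that closed, connected, locally convex sets are convex [13], applied within closed balls exhausting $U$, the components of $S_\Pi$ are convex.

Edges have no endpoints in $U$. So in both (i) and (ii) there is a plane $\Pi$ such that, within $U$, the smallest face through $p$ of every cell containing $p$ lies in the component of $S_\Pi$ containing $p$.

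For $p\in B_R$ define the symmetric convex set

$$M(p):=\operatorname{conv}\{w:\ |w|\le K/2,\ [p-w,p+w]\text{ lies in a cell}\},$$

a variant of the Macbeath region. We have just shown that $p+M(p)\subset S$ for $p\in S$. If $p$ is interior to a cell, then $p+M(p)$ lies in that cell. Hence, for every cell $T$,

$$(p+M(p))\cap\operatorname{int}T\ne\emptyset\quad\Longrightarrow\quad p+M(p)\subset T. \tag{3.1}$$

*Step* 2: *the sets $M(p)$ are needles.* The point $p$ is a convex combination of four vertices of a cell, and one of them, $z$, has weight at least $1/4$. Then $p\pm(z-p)/3$ lie in that cell. So $M(p)$ contains a vector of length $K/4$.

Suppose that $p+M(p)$ contains a disc with center $p$ and radius $R_1$. Its unit normal has a coordinate, say the $i$th, of modulus at least $1/\sqrt3$. Then $L_i$ crosses the plane of the disc within distance $4R$ of $p$. If $R_1>4R$, then by (3.1) the cell $T_i$ contains both the disc and $L_i$. For a sufficiently large absolute constant $R_1$ and large $K$, their convex hull contains $B_1$, contrary to our assumption.

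The parallelogram with vertices $\pm w,\pm w'$ in $M(p)$ has inradius at least $|w\times w'|/K$. Therefore

$$|w\times w'|\le R_1K,\qquad w,w'\in M(p). \tag{3.2}$$

Consider the directions, in the projective plane, of the vectors in $M(p)$ of length at least $K/4$. By (3.2) they form a set of diameter at most $C/K$. Let $V(p)$ be its convex hull. The map $p\mapsto V(p)$ has nonempty values and a closed graph. Each direction in $V(p)$ is represented by a vector in $M(p)$ of length $K/5$. For $p\in L_i\cap B_R$, the set $V(p)$ contains the direction $e_i$.

*Step* 3: *few directions occur.* We show that $V:=\bigcup_{p\in B_R}V(p)$ has area at most $C/K^2$. The points of $S$ contribute only subsets of finitely many projective lines. For a cell $T$ meeting $B_R$, consider the symmetric convex set

$$N_T:=\{w:\ |w|\le K/2,\ p\pm w\in T\text{ for some }p\in B_R\}.$$

If $w,w'\in N_T$ correspond to $p,p'$, then $w/2$ and $w'/2$ lie in $M((p+p')/2)$. Hence

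$$|w\times w'|\le4R_1K,\qquad w,w'\in N_T. \tag{3.3}$$

Since $N_T$ contains a vector $w_0$ of length $K/4$, it lies within distance $16R_1$ of the line $\mathbb Rw_0$. By Brunn's theorem, the central slab of width $2$ orthogonal to $w_0$ holds at least the fraction $2/K$ of its volume. The part of $N_T$ in this slab lies in $T^*-T^*$, where $T^*:=T\cap B_{R+16R_1+1}$.

The Rogers–Shephard inequality $|T^*-T^*|\le20|T^*|$ now gives

$$\sum_T|N_T|\le10K\sum_T|T^*|\le CK .$$

The directions in which $N_T$ reaches length $K/5$ have area at most $C|N_T|/K^3$. Summing over $T$ proves the assertion.

*Step* 4: *a barrier of nearly constant direction.* Let $\Gamma$ be the boundary of the square $\{[1:y:z]:|y|,|z|\le s\}$. By Step 3 and Fubini's theorem, we may choose $s\in[1,2]$ so that $V\cap\Gamma$ has length at most $C/K^2$. The curve $\Gamma$ separates $e_1$ from $e_2$. Every unit vector representing a point of $\Gamma$ has at least two coordinates of modulus at least $1/3$.

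Put $\epsilon:=10^{-3}$. For large $K$ we can divide $\Gamma$ into closed arcs $J_1,\dots,J_m$ of length at most $10\epsilon$, using division points that lie outside $V$ and at distance at least $\epsilon$ from the corners. Each $V(p)$ meets at most one arc. Otherwise, being convex and of diameter at most $C/K$, it would contain a division point. Thus

$$F_j:=\{p\in B_R:\ V(p)\cap J_j\ne\emptyset\}$$

are disjoint compact sets, and they miss $L_1,L_2,L_3$. Along a path that avoids all of them, $V(p)$ stays on one side of $\Gamma$. So their union separates $p_1$ from $p_2$ in $B_R$.

We use the Phragmén–Brouwer property of the ball: *if a finite union of disjoint closed sets separates two points, then one of the sets does.* (For two sets this follows from the Mayer–Vietoris sequence of their complements, since $H_1(B_R)=0$.)

Hence some $F:=F_j$ separates $p_1$ from $p_2$, and so it also separates $p_3$ from one of these two points. Fix a unit vector $v$ representing a point of $J_j$. Two of the three pairs are separated, and two of the three coordinates of $v$ are large. We can therefore order the indices as $a,b,c$ so that

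$$F\text{ separates }p_a\text{ from }p_b,\qquad|v_c|\ge1/3 .$$

*Step* 5: *the barrier cannot separate.* There are $x\in L_a$ and $y\in L_b$ with $y-x=tv$. Here $t=(p_b-p_a)_c/v_c$, so $|t|\le12$ and $x,y\in B_{18}$.

For $p\in F$, represent the directions in $V(p)$ by unit vectors $u$ with $|u-v|\le20\epsilon$. In particular $|u_c|\ge1/4$. We claim that

$$G(p,u):=\det(p-x,\ e_a,\ u)\ne0 .$$

Otherwise $p-\beta u=x+\alpha e_a$ with $|\alpha|,|\beta|\le10R$. This point lies in both $p+M(p)$ and $L_a$. By (3.1), $N_{T_a}$ then contains $(K/5)u$. It also contains $(K/4)e_a$, which contradicts (3.3) for large $K$.

Since $V(p)$ is connected, the sign of $G$ depends only on $p$. It splits $F$ into two disjoint compact sets $F^+$ and $F^-$. If $p\in F$ lies on the segment from $x$ to $y\pm e_b$, then $G(p,u)$ is a positive multiple of

$$t\det(v,e_a,u)\pm\det(e_b,e_a,u).$$

The first term has modulus at most $240\epsilon<1/4$. The second has modulus $|u_c|\ge1/4$, and its sign does not depend on $u$. So one of the two segments misses $F^+$ and the other misses $F^-$.

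Extending these segments along $L_a$ and $L_b$, we see that neither $F^+$ nor $F^-$ separates $p_a$ from $p_b$. This contradicts the Phragmén–Brouwer property and completes the proof. ∎

We return to the tetrahedra of Theorem 3.1 and form their pieces as in Lemma 2.4.

**LEMMA 3.3.** *Let $\eta$ be sufficiently small, and put $K:=\eta^{-1/2}$. Let $\Omega$ be a convex body with $|\Omega|\ge v$ that lies in no tetrahedron. If $\Omega^K\subset I$ and $\Omega^K$ contains no vertex, then there is a nonconstant affine $\ell$ such that*

$$\operatorname{osc}_{P\cap\Omega}\ell\le C\eta^{1/4}\operatorname{osc}_\Omega\ell$$

*for all pieces $P$ meeting $\Omega$.*

*Proof.* Normalize $\Omega$. If some piece meeting $\Omega$ has $a_2(P)\ge\sqrt\eta$, use (2.5) and Lemma 2.5(a) with $k=1$.

Otherwise each such piece lies within $3\sqrt\eta$ of a line, whose direction we denote by $v_P$. For a unit vector $\xi$ we then have

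$$\operatorname{osc}_{P\cap\Omega}\xi\le6|\xi\cdot v_P|+6\sqrt\eta. \tag{3.4}$$

Pieces with $a_3(P)<\sqrt\eta$ have diameter at most $6\sqrt\eta$ and may be ignored.

For any other piece, $w:=2\sqrt\eta\,v_P$ lies in $P-P$. Let $T$ be its tetrahedron and $p\in P\cap\Omega$. By (2.4), every affine $\ell$ that is nonnegative on $T$ satisfies

$$\ell(p\pm w/\eta)\ge\ell(p)-\max_\Omega|\ell|\ge-\operatorname{osc}_\Omega\ell .$$

So both points $p\pm w/\eta$ are within distance $6$ of $T$. Hence $T$ contains a segment with midpoint in $B_9$, half-length at least $\eta^{-1/2}$, and unit direction $u_P$ with $|u_P-v_P|\le C\sqrt\eta$.

Put $\t:=16K_0\sqrt\eta$, and suppose that three of these directions satisfy $|\det(u_1,u_2,u_3)|\ge t$. The linear map $A$ with $Au_i=(t/16)e_i$ has $\|A\|\le1/9$ and $\|A^{-1}\|\le28/t$. Thus $A(B_9)\subset B_1$ and $A(\Omega^K)\supset B_{K_0}$, and the images of the three segments have half-length at least $K_0$. By Theorem 3.2, some tetrahedron contains $B_9\supset\Omega$, which is excluded.

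So all these determinants have modulus less than $t$. If $|u_1\times u_2|\ge\sqrt t$ for some pair, let $\xi$ be the unit normal to that pair. Otherwise let $\xi$ be any unit vector orthogonal to one $u_P$. In both cases $|\xi\cdot u_P|\le\sqrt t$ for all $P$, and (3.4) completes the proof. ∎

Let $n(\Omega)$ be the number of tetrahedra meeting the interior of $\Omega$. For a BSP, let $\Phi$ be the sum of $n(\Omega)$ over its leaves. The number of leaves is at most $\Phi$.

**LEMMA 3.4.** *Let $0<v<1/2$ and $h:=\lceil4\log(n/v)\rceil$. There is a BSP with $\Phi\le Cn^{3/2}h^C$ in which every leaf has at most $Ch$ facets, and either lies in a tetrahedron or has volume at most $v$.*

*Proof.* Note that $(3/4)^h\le v$. We never cut a cell that lies in a tetrahedron. The construction has four stages.

1\. *A planar tree.* Project vertically onto $[0,1]^2$, and for each of the $6n$ edges choose a line containing its projection. Let $e(\omega)$ count those of the lines that meet a planar set $\omega$. Apply Lemma 2.3 in the plane, with $K=8$, to a $1/(6\sqrt n)$-net of the lines. By the last assertion of that lemma, some outcome satisfies

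$$\sum_{\text{nodes }\omega}e(\omega)\le Cn^{3/2}h^4. \tag{3.5}$$

The leaves of depth $h$ have area at most $v$. The other leaves have $e(\omega)\le\sqrt n$, by (2.3). Cut each of the latter by parallel lines through the projected vertices in its interior. This adds at most $8n$ nodes, so (3.5) persists.

2\. *Lifting.* Follow the planar tree by vertical cuts. On reaching a planar node $\omega$, cut the cells above $\omega$ along every facet whose projection contains $\omega$. These facets do not cross, and the cuts along them split no tetrahedron. Thus each tetrahedron meets the interior of at most one cell above $\omega$.

If a tetrahedron is present above $\omega$ but has no edge above $\operatorname{int}\omega$, then it fills its cell, and that cell is not cut again. Hence the vertical cuts made at $\omega$ increase $\Phi$ by at most $e(\omega)$. By (3.5), $\Phi\le Cn^{3/2}h^4$ at the end of this stage. Every leaf has at most $Ch$ facets, and either has volume at most $v$ or has no vertex in its interior.

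3\. *Creating a margin.* Take $\eta:=ch^{-4}$, so that the factor $C\eta^{1/4}$ in Lemma 3.3 is at most $1/(6h)$, and put $K:=\eta^{-1/2}$. In each leaf that has volume greater than $v$ and lies in no tetrahedron, apply Lemma 2.3 to the facet planes of that leaf. This multiplies $\Phi$ by at most $Ch^C$. A new leaf $\Omega$ either has volume at most $v$, or $\Omega^K$ lies in the interior of the old leaf. In the second case $\Omega^K$ lies in $I$ and contains no vertex.

4\. *Cutting along the cells.* The last property passes to all convex subsets of $\Omega$. As long as a node has volume greater than $v$ and lies in no tetrahedron, cut it at random in the direction given by Lemma 3.3. This adds at most $h$ levels.

By Lemma 2.2, each piece meets in expectation at most three of the leaves below a given $\Omega$. A tetrahedron has at most $Ch^C$ pieces. So for some outcome this stage also multiplies $\Phi$ by at most $Ch^C$. Stages 3 and 4 add at most $2h$ facets to a leaf. ∎

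*Proof of Theorem* 3.1. For (a), apply Lemma 3.4 with $v:=c(\delta/n)^2$. The leaves that lie in no tetrahedron then have total volume at most $\delta/2$. Now apply Lemma 2.6 with $\delta/2$.

For (b), call a point of $I$ a *triple point* if it is the only common point of three facet planes of the tetrahedra. All vertices are triple points. By Cramer's rule, the coordinates of triple points have denominators at most $\Delta^C$. So four noncoplanar triple points span a volume of at least $\Delta^{-C}$.

Apply Lemma 3.4 with $v$ equal to half of this bound. In each leaf that lies in no tetrahedron, the triple points are coplanar. After at most one more cut, we are left with cells $\Omega$ that have at most $Ch$ facets and no triple point in their interior. It suffices to resolve each such $\Omega$ with $Cn(\Omega)h\log n$ leaves.

We use the random ordering argument of [10]. Let $F_1,\dots,F_m$ be the facets of tetrahedra that meet $U:=\operatorname{int}\Omega$, so that $m\le4n(\Omega)$, and let $\Pi_i$ be their planes. Process the facets in random order. When $F_i$ is processed, cut by $\Pi_i$ every current cell whose interior meets $F_i$. At the end, each cell lies in a tetrahedron.

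Since $U$ contains no triple point, a chord $\Pi_i\cap\Pi_j\cap U$ is either contained in any other facet plane or disjoint from it. Hence it meets the interior of at most one current cell. Also, if it meets the relative interior of $F_j$, then it lies in that relative interior. It follows that processing $F_i$ raises the number of cells whose interior meets $F_j$ by at most one. If it does raise this number, say that $i$ *hits* $j$. The total number of cuts is at most $m$ plus the number of hits.

Fix $i$, and consider the chords $c_j:=\Pi_i\cap\Pi_j\cap U$, $\Pi_j\neq\Pi_i$, that lie in the relative interior of $F_j$. They are pairwise disjoint or equal. They miss the relative interior of $F_i$, because the tetrahedra have disjoint interiors. So each $c_j$ separates $F_i\cap U$ from some vertex of the polygon $\Pi_i\cap\Omega$. Group the chords according to such a vertex. There are at most $Ch$ groups, and each is linearly ordered, moving away from $F_i$.

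If $i$ hits $j$, then the interior of a current cell meets both $F_i$ and $c_j$. It therefore meets all the earlier chords in the group of $c_j$, and none of their facets can have been processed before $F_i$. For the $s$th chord of a group, this has probability at most $1/s$. So $i$ makes at most $Ch\log n$ hits in expectation, as required. ∎

## 4. Approximation rates and discussion.

Fix $0<p<\infty$, $r\ge1$, and $3/4<\rho<1$. For $f\in L_p(I)$ we compare three errors of best $L_p$ approximation by piecewise polynomials of degree less than $r$:

- $\sigma_n^{\rm part}(f)$, over all partitions of $I$ into at most $n$ simplices;
- $\sigma_n^{\rm disj}(f)$, over all families of at most $n$ simplices in $I$ with disjoint interiors, the approximant being zero elsewhere;
- $\sigma_N^{\rm BSP}(f)$, over all sums (1.1) and all trees in $\mathrm{BSP}(\rho)$.

**THEOREM 4.1.** *Let $\alpha>0$, and let $f\in L_q(I)$ for some $q>p$.*

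(a) *If $d=3$ and $\sigma_n^{\rm part}(f)=O(n^{-\alpha})$, then $\sigma_N^{\rm BSP}(f)=O(N^{-2\alpha/3}\log^{C\alpha}N)$.*

(b) *If $\sigma_n^{\rm disj}(f)=O(n^{-\alpha})$, then $\sigma_N^{\rm BSP}(f)=O(N^{-\beta})$ for all $\beta<\alpha/\lceil d/2\rceil$.*

(c) *For every $\alpha>0$, some $f$ satisfying the hypotheses of* (a) *has*

$$\limsup_{N\to\infty}\,(N\log N)^{2\alpha/3}\sigma_N^{\rm BSP}(f)>0 .$$

*For $d=3$ and $d=4$, the same is true of* (b), *with $\alpha/2$ in place of $2\alpha/3$.*

The examples in (c) are built from Chazelle's configuration [3], with its bars subdivided as in [8]. The square argument used below is due to Eppstein (see [10]). What we add is that the lower bound survives errors in measure.

Let $u>0$ be a small rational absolute constant, and let $m\ge10$ and $B\ge1$ be integers. Put $J_b:=u[1+(b-1)/B,\ 1+(b-\frac12)/B]$ for $1\le b\le B$. In the box $H:=[0,m]^2\times[-1,m^2]$ consider the *bars*

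$$\begin{aligned}X_{i,b}&:=\{|x-i|\le u/(10m),\ \ z-iy\in J_b\},\\ Y_{j,b}&:=\{|y-j|\le u/(10m),\ \ jx-z\in J_b\},\end{aligned}$$

where $1\le i,j\le m-1$. Their union $E$ satisfies $|E|\ge cm^{-3}|H|$.

The bars, when doubled about their centers, still have disjoint interiors. Indeed, a point common to a doubled $X_{i,b}$ and a doubled $Y_{j,b'}$ would satisfy both $jx-iy\ge3u/2$ and $|jx-iy|\le2u/5$.

For $B=1$, the set $E$ consists of $O(m)$ tetrahedra. For $B=m$, it is a union of cells of a partition of $H$ into $O(m^2)$ tetrahedra. To see this, replace $J_b$ by $[u,2u]$ to obtain $2m-2$ disjoint tubes, each of which splits into $2m$ parallelepipeds. Divide the complement of the tubes by the planes $x=i+\frac12$ and $y=j+\frac12$. Each resulting column meets at most two tubes, and so contributes $O(1)$ tetrahedra. All denominators are bounded by a power of $m$.

**LEMMA 4.2.** *There is $\epsilon=\epsilon(r)>0$ such that, if $S$ is a polynomial of degree less than $r$ on each leaf of a BSP of $H$ with fewer than $Bm^2/8$ leaves, then the set $Z:=\{|\mathbf 1_E-S|\ge\epsilon\}$ has $|Z|\ge\epsilon|E|$.*

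In particular, the exponents in Theorem 3.1 cannot be lowered.

*Proof.* Suppose that $|Z|<\epsilon|E|$. Call a leaf $\Omega$ *good* if $|Z\cap\Omega|<\sqrt\epsilon\,|E\cap\Omega|$. The other leaves cover at most the fraction $\sqrt\epsilon$ of $E$.

On a good leaf, $S$ is within $\epsilon$ of one of the values $0,1$ on at least a quarter of the volume. By the Remez inequality for convex bodies [2], it is then within $C(r)\epsilon$ of that value on the whole leaf. The value cannot be $0$, for then $E\cap\Omega\subset Z$. So it is $1$, and $|\Omega\setminus E|\le\sqrt\epsilon\,|\Omega|$.

A segment joining two different bars has at least a third of its length outside $E$. Indeed, if it has length $a$ in some bar, then it has length at least $a/2$ in the rest of the doubled bar. Now choose two independent uniform points of a good leaf $\Omega$, and then a uniform point on the segment between them. The last point has density at most $8/|\Omega|$. So the first two points lie in the same bar with probability at least $1-26\sqrt\epsilon$, and some bar holds at least this fraction of $\Omega$. Label $\Omega$ with that bar. Then all but the fraction $60\sqrt\epsilon$ of $E$ is labeled correctly.

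For each $i$, draw the line with direction $(0,1,i)$ through a uniform point of $\bigcup_bX_{i,b}$. For each $j$, do the same with the direction $(1,0,j)$ and $\bigcup_bY_{j,b}$. Choose $s$ uniformly in $[1/4,3/4]$. Mark the points with $y\in s+\mathbb Z$ on the lines of the first kind, and those with $x\in s+\mathbb Z$ on the lines of the second kind.

For $1\le i,j\le m-2$, the *square* $(i,j)$ consists of four segments. Two are the parts $j-1+s\le y\le j+1+s$ of lines $i$ and $i+1$ of the first kind. The other two are the parts $i-1+s\le x\le i+1+s$ of lines $j$ and $j+1$ of the second kind. The expected number of wrongly labeled marks is at most $C\sqrt\epsilon\,m^2$, and each mark is an endpoint in at most four squares. So, in expectation, at least $m^2/2$ squares have all eight endpoints labeled correctly.

The affine map $(x,y,z)\mapsto(x-i,\ y-j,\ z-jx-iy+ij)$ takes the four segments to within $Cu$ of segments on the rulings $x=0,1$ and $y=0,1$ of the surface $z=xy$. Each covers the parameter range $[-1/4,5/4]$. We claim that, for small $u$, no plane has each segment on one side of it with both sides occurring.

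If the claim fails, then letting $u\to0$ we obtain a nonzero affine function that is nonnegative on some of the four rulings and nonpositive on the others, over this range. Two crossing rulings receive opposite signs, so the function vanishes on both. On the surface it is therefore a nonzero multiple of $(x-x_0)(y-y_0)$. But then it changes sign on the other two rulings, a contradiction.

Take a square whose endpoints are labeled correctly, and the deepest node containing all eight of them. This node is not a leaf, and by the claim its cut separates the two ends of some segment. These ends lie in different leaves with the same label.

A segment belongs to at most two squares. By convexity of the leaves, a line carrying $t$ such segments meets at least $t/2$ leaves labeled with its bar. Hence the expected number of leaves labeled with the bars of the chosen lines is at least $m^2/8$. Each bar is chosen with probability $1/B$, so there are at least $Bm^2/8$ leaves. This contradiction proves the lemma. ∎

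*Proof of Theorem* 4.1. For (a) and (b), take an approximant $S$ on $n$ simplices with error $O(n^{-\alpha})$, and apply Theorem 3.1(a) or Theorem 2.1(a). Let $S'$ equal $S$ on the resolved leaves and zero on the others. A finite balanced tree extends to a tree in $\mathrm{BSP}(\rho)$, so $S'$ has the form (1.1). By Hölder's inequality,

$$\|f-S'\|_p^p\le\|f-S\|_p^p+\delta^{1-p/q}\|f\|_q^p .$$

Taking $\delta=n^{-A}$ with a large fixed $A$ gives both assertions.

For (c), first let $d=3$, and put $m_k:=2^{2^k}$, $k\ge2$. In the case of partitions take $B_k:=m_k$ and $n_k:=m_k^2$. In the case of disjoint simplices take $B_k:=1$ and $n_k:=m_k$. Map the corresponding box $H$ affinely onto $[2^{-k},2^{1-k}]\times[0,1]^2$, and let $E_k$ be the image of $E$. Define

$$f:=\sum_{k\ge2}n_k^{-\alpha}|E_k|^{-1/p}\,\mathbf 1_{E_k}.$$

Since $|E_k|\ge cm_k^{-4}$, we have $f\in L_q$ for $q>p$ sufficiently close to $p$. The terms up to index $k$ require $O(n_k)$ simplices, and the rest have norm $O(n_{k+1}^{-\alpha})$. Thus $f$ has the required rate $O(n^{-\alpha})$.

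Consider a sum (1.1) with $N:=\lfloor c_0B_km_k^2/\log m_k\rfloor$ terms. Delete the terms with $|\Omega_j|<\epsilon|E_k|/(2N)$. This changes the sum on a set of volume at most $\epsilon|E_k|/2$. The remaining nodes have depth at most $C(r,\rho)\log m_k$. So, for small $c_0$, the new sum is piecewise polynomial on a BSP with fewer than $B_km_k^2/8$ leaves.

Restrict this BSP to the $k$th box and apply Lemma 4.2. The original sum differs from $f$ by at least $\epsilon n_k^{-\alpha}|E_k|^{-1/p}$ on a set of volume at least $\epsilon|E_k|/2$. Therefore

$$\sigma_N^{\rm BSP}(f)\ge\epsilon(\epsilon/2)^{1/p}n_k^{-\alpha}.$$

Here $N\log N$ is comparable to $n_k^{3/2}$ in the first case and to $n_k^2$ in the second, which proves (c) for $d=3$.

For $d=4$, regard the second function as independent of $x_4$. The same argument applies, with Lemma 4.2 used on almost every slice $x_4=\text{const}$. ∎

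Theorem 4.1 shows that in three dimensions it matters whether the simplices fill the domain. The worst-case loss in the approximation order is a factor of $2$ if they need not, and a factor of $3/2$ if they do.

Several questions remain. We do not know whether the dependence on $\Delta$ can be removed from Theorems 2.1(b) and 3.1(b). For partitions in $\mathbb R^4$, Theorem 2.1 bounds the exponent by $2$, and a four-dimensional rigidity theorem might lower it. Finally, the geometric B-spaces of [5] require one tree to serve all accuracies at once, and the additional cost of that requirement is not determined here.
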